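# A Short Proof of the Intractability of Dictionary Learning for Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razaviyayn, Tseng and Luo proved that dictionary learning is NP-hard with two atoms and sparsity one, even if the running time may be polynomial in the reciprocal of the additive error. We give a short proof of this theorem by a direct reduction from exact cover. The analysis uses only the expansion of squares and the triangle and Cauchy–Schwarz inequalities. It needs no hardness result for cuts or clustering, and no perturbation analysis of an optimal solution.

## I. Introduction

Many signals are well approximated by combinations of a few *atoms* from a suitable dictionary, a fact that underlies compressive sensing [1], [2]. When no good dictionary is known in advance, one is fitted to training data, typically by an alternating method [3], [4]. Such methods do not guarantee a global optimum.

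Razaviyayn, Tseng and Luo [5] showed that no efficient method can give this guarantee unless P = NP, even for two atoms and sparsity one. Their proof is the only one we know of, and it has four stages. It starts from the NP-hardness of densest cut, which requires its own reduction; see [6]. It converts densest cut to 2-means clustering, following [7]. It bounds the spacing between distinct clustering costs. Finally, it appends a coordinate of size $6N^7$ to each of the $N$ signals, bounds the optimal coefficients and atoms, and estimates the cost of rounding the coefficients to 0 or 1. Other hardness proofs for 2-means are available [8], [9], but they leave the last and longest stage in place.

In this paper, we replace all four stages by one reduction. We write exact cover as the search for a nonconstant 0/1 vector in the null space of a matrix $B$. The data matrix is then a row of ones stacked on $cI-B^TB$. The row of ones favors vectors that are constant on their support, and the lower block favors null vectors of $B$. Both preferences can be fully met exactly when an exact cover exists. Hence neither has to dominate the other, and nothing has to be rounded. The only result we assume is the NP-completeness of exact cover [10].

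The ingredients have precedents. The constant coordinate comes from [5], although here it has size one. Eliminating the dictionary, as in (5) below, is standard in spectral relaxations of $k$-means [11]. Forcing a vector to be constant on its support through a tight inequality is a device from hardness proofs for sparse PCA [12], [13]. The closest of these is by Del Pia and Zhou [13], who force such a vector to be orthogonal to a vector encoding a partition instance. Their result is weak NP-hardness for a different problem, with cardinality bounds and overlapping supports. Shifting a matrix by a multiple of the identity is also common; see, e.g., [14].

## II. Problem Statement

The columns of $Y\in\mathbb R^{n\times N}$ are the training signals. We seek a dictionary $A\in\mathbb R^{n\times k}$ and coefficients $X=[x_1,\ldots,x_N]\in\mathbb R^{k\times N}$ solving

$$
\min_{A,X}\ \|Y-AX\|_F^2\qquad \text{s.t.}\quad \|x_i\|_0\le s,\quad i=1,\ldots,N, \tag{1}
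$$

where $\|\cdot\|_0$ counts nonzero entries. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1\in\mathbb R^N$ for the all-ones vector, and $\mathbf 1_P$ for the indicator vector of a set $P\subseteq\{1,\ldots,N\}$. We call $P$ *nontrivial* if both $P$ and its complement are nonempty.

## III. Complexity Analysis

A feasible pair $(A,X)$ is *$\epsilon$-optimal* if its objective value exceeds the optimal value of (1) by at most $\epsilon$. The following is Theorem 1 of [5].

**Theorem 1.** *Fix $s=1$ and $k=2$. Computing an $\epsilon$-optimal solution of (1) is NP-hard. Specifically, if some algorithm computes one in time polynomial in $N$, $n$ and $\lceil 1/\epsilon\rceil$, then* P = NP.

**Proof.** We reduce from the following NP-complete problem of Karp [10].

**Exact Cover Problem:** Given nonempty subsets $S_1,\ldots,S_m$ of a finite set $U$, decide whether some subfamily covers every element of $U$ exactly once.

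Put $N=m+2$. Let $B\in\mathbb Z^{|U|\times N}$ be the matrix of the homogeneous linear system

$$
\sum_{j:\,e\in S_j}(w_j-w_{m+2})\;=\;w_{m+1}-w_{m+2},\qquad e\in U. \tag{2}
$$

Only differences of unknowns occur in (2), so $B\mathbf 1=0$.

**Claim 1:** An exact cover exists if and only if $B\mathbf 1_P=0$ for some nontrivial $P$.

Our instance of (1) has $n=N+1$ and

$$
Y=\begin{bmatrix}\mathbf 1^T\\ cI-B^TB\end{bmatrix},\qquad \epsilon=\frac1c,\qquad\text{where}\quad c=\|B\|_F^2+N. \tag{3}
$$

The entries of $B$ are at most $N$ in absolute value. Thus the integer $c$ is polynomially bounded in $m$ and $|U|$, and $Y$ can be computed in polynomial time.

**Claim 2:** Every unit vector $z\in\mathbb R^N$ with support $P$ satisfies

$$
\|Yz\|^2\;\le\;c^2+|P|-\frac{\|B\mathbf 1_P\|^2}{c}. \tag{4}
$$

Both claims are verified in the Appendix.

Since $s=1$ and $k=2$, a matrix $X$ is feasible exactly when its two rows $z_1^T,z_2^T$ have disjoint supports. Let $a_1,a_2$ be the columns of $A$. Without changing $AX=a_1z_1^T+a_2z_2^T$, we may assume for each $j$ that either $\|z_j\|=1$, or $z_j=0$ and $a_j=0$. As $z_1^Tz_2=0$, expanding the square gives

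$$
\|Y-AX\|_F^2=\|Y\|_F^2-\sum_{j=1}^2\|Yz_j\|^2+\sum_{j=1}^2\|a_j-Yz_j\|^2. \tag{5}
$$

We compare this value with the threshold $T=\|Y\|_F^2-2c^2-N$.

*Suppose that an exact cover exists.* Let $P_1$ be a set given by Claim 1, and let $P_2$ be its complement. Since $B\mathbf 1=0$, both unit vectors $z_j=\mathbf 1_{P_j}/\sqrt{|P_j|}$ satisfy $Bz_j=0$. Hence $\|Yz_j\|^2=|P_j|+c^2$ by (3). With $a_j=Yz_j$, the value of (5) is $T$. So every $\epsilon$-optimal solution has value at most $T+1/c$.

*Suppose that no exact cover exists,* and take any feasible pair. If $z_1$ and $z_2$ are both nonzero, their supports $P_1,P_2$ are nonempty and disjoint, hence nontrivial. By Claim 1, each $B\mathbf 1_{P_j}$ is a nonzero integer vector, so its norm is at least 1. Claim 2 then gives

$$
\|Yz_1\|^2+\|Yz_2\|^2\le 2c^2+N-\frac2c. \tag{6}
$$

If some $z_j$ is zero, Claim 2 bounds the left side of (6) by $c^2+N$, so (6) still holds because $c\ge2$. By (5), every feasible pair therefore has value at least $T+2/c$.

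The value of any $\epsilon$-optimal solution thus decides the exact cover instance. Since $N$, $n$ and $1/\epsilon=c$ are polynomially bounded in the size of that instance, the theorem follows. $\blacksquare$

**Remark 1.** The proof also gives strong NP-hardness. Keeping only a maximal linearly independent set of rows of $B$ preserves its null space and ensures $c\le N^4+N$. The entries of $Y$ are integers of absolute value at most $c$. So (1) has no pseudo-polynomial time algorithm unless P = NP.

**Remark 2.** Requiring each column of $X$ to be $(1,0)^T$ or $(0,1)^T$ turns (1) into 2-means clustering. The solution of value $T$ above has this form once its rows are rescaled, and the lower bound $T+2/c$ holds for all feasible pairs. The NP-hardness of 2-means [7]–[9], an intermediate step in [5], is therefore a by-product here.

Theorem 1 should be distinguished from two related results. Natarajan [15] treats sparse approximation over a given dictionary. Tillmann [16] treats dictionary learning with the number of nonzero coefficients as the objective and with the number of atoms as part of the input. Neither result is used above.

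## Appendix: Proofs of the Claims

**Proof of Claim 1:** If $\{S_j: j\in J\}$ is an exact cover, take $P=J\cup\{m+1\}$. This set is nontrivial, and both sides of (2) equal 1 for $w=\mathbf 1_P$.

Conversely, let $w=\mathbf 1_P$ solve (2) with $P$ nontrivial. Since $B\mathbf 1=0$, we may replace $P$ by its complement if necessary and assume $w_{m+2}=0$. Let $J=P\cap\{1,\ldots,m\}$. Then (2) says that the sets $S_j$, $j\in J$, cover every element exactly $w_{m+1}$ times. If $w_{m+1}=0$, then $J$ is empty because every $S_j$ is nonempty, and so $P$ is empty, a contradiction. Hence $w_{m+1}=1$, and these sets form an exact cover. $\blacksquare$

**Proof of Claim 2:** Put $\sigma=\mathbf 1^Tz=\mathbf 1_P^Tz$ and $r=\mathbf 1_P-\sigma z$. Since $\|z\|=1$, we have $\|r\|^2=|P|-\sigma^2$. In particular, $\sigma^2\le N$. Using $\|B^TBz\|^2\le\|B\|_F^2\|Bz\|^2\le c\|Bz\|^2$ and $c\ge1$, we obtain

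$$
\begin{aligned}
\|Yz\|^2&=\sigma^2+c^2-2c\|Bz\|^2+\|B^TBz\|^2\\
&\le c^2+|P|-\big(\|r\|^2+\|Bz\|^2\big).
\end{aligned}
$$

Moreover, $B\mathbf 1_P=Br+\sigma Bz$. The triangle and Cauchy–Schwarz inequalities, with $c=\|B\|_F^2+N$, give

$$
\|B\mathbf 1_P\|^2\le\big(\|B\|_F\,\|r\|+\sqrt N\,\|Bz\|\big)^2\le c\,\big(\|r\|^2+\|Bz\|^2\big).
$$

Together, the two displays yield (4). $\blacksquare$
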